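\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rs}{R^{\mathrm{surr}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator*{\argmax}{argmax}

\title{Parametric Calibration Functions:\\ An Impossibility Theorem for Convex Surrogates}
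\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask whether convex surrogates can yield risk bounds relative to the best classifier in a given class.
The standard tool for converting surrogate risk bounds, the calibration function, compares against the best of all predictors, so the guarantees it gives contain an approximation error.

We prove that for linear classifiers no choice of convex surrogate removes this term.
Already in the plane, no convex surrogate has both a distribution-free surrogate risk bound and a calibration function relative to linear classifiers.
The surrogate may have finite or infinite dimension, may depend on the examples in any way, and may be decoded into deterministic classifiers of any form.
No computational assumption is used.
The same holds for every class in which the decision regions of one label cut out all intervals of arbitrarily long sequences of points.

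As case studies, we determine exactly when the two guarantees can coexist for two families.
For linear classifiers, they can if and only if the input set is finite, or there are two labels and the inputs lie on finitely many lines.
For classifiers that combine two or more members of a binary base class, they can if and only if the base class is learnable online.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\emph{Classification} methods usually minimize a convex \emph{surrogate} loss in place of the $0$-$1$ loss, and their analysis has two steps.
First one bounds the excess surrogate risk.
Then one uses a \emph{calibration function} to convert this into a bound on the excess probability of error \citep{zhang2004,bartlett2006,steinwart2007}.
\citet{pires2016} call the second step \emph{bound conversion}, and they show that for many multiclass losses it reduces to a binary calculation.

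These conversions are non-parametric: both excess risks are measured against the best of all predictors.
If the learner searches a restricted class, the converted bound includes the surrogate approximation error of that class, which does not shrink with the sample.
\citet[Section~2]{pires2016} point out this limitation.
They ask for a parametric version, in which a small excess surrogate risk \emph{within the class} gives a small excess true risk \emph{within the class}, and they leave it open.

The familiar losses applied to linear scores do not have this property \citep{long2010,bendavid2012}.
That leaves much room for a better design.
One could lift the parameters to a larger space, let the loss depend on the input in a new way, or output a classifier from outside the class.
There are reasons to expect success.
Every finite prediction problem has a calibrated convex surrogate \citep{ramaswamy2016}, linear classifiers are learnable at a distribution-free rate, and in the plane their empirical $0$-$1$ risk can be minimized in polynomial time.

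Our main result, Theorem~\ref{thm:main}, is that every such design fails.
We give a simple condition on a class of classifiers under which the two steps of the analysis are incompatible: a convex surrogate with a calibration function relative to the class cannot be learned at any distribution-free rate, by any algorithm.
The condition holds for linear classifiers in two or more dimensions.

We complement the theorem with two constructions, which give the exact answers in Table~\ref{table:summary}.
In particular, the reduction of multiclass to binary calibration has no parametric counterpart.
On the real line, bound conversion is possible for linear classifiers with two labels and impossible with three.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Class of classifiers & Bound conversion is possible iff \\
\midrule
Linear, two labels & the inputs lie on finitely many lines \\
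Linear, three or more labels & the input set is finite \\
Combinations of $k\ge2$ base classifiers & the base class is learnable online \\
\bottomrule
\end{tabular}
\caption{Summary of Theorems~\ref{thm:linear} and~\ref{thm:combined}.\label{table:summary}}
\end{table}

The paper is organized in the following way.
Section~\ref{sec:prelim} sets up the problem, and Section~\ref{sec:known} reviews earlier work.
Section~\ref{sec:main} contains the impossibility theorem.
Section~\ref{sec:cases} applies it to specific classes and to inputs of finite precision.
Section~\ref{sec:conclusion} discusses its scope.
Accessory results are proved in Appendix~\ref{app:proofs}.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Problem definition.}
Let $\X$ be a set of inputs and $\Y$ a set of $K$ labels, $2\le K<\infty$.
For a distribution $P$ on $\X\times\Y$, the \emph{risk} of a classifier $g:\X\to\Y$ is $R(g,P)\doteq P\{g(X)\ne Y\}$.
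Given a nonempty class $\G$ of classifiers, the \emph{$\G$-excess risk} of $g$ is $R(g,P)-\inf_{g'\in\G}R(g',P)$.
We do not require $g\in\G$.
Our negative results use only finitely supported distributions, and elsewhere we omit routine remarks on measurability.

\paragraph{Surrogate losses.}
Since we aim at an impossibility result, we define surrogates broadly.

\begin{definition}
\label{def:surrogate}
A \emph{convex surrogate} consists of a nonempty convex subset $\W$ of a real vector space, a loss $L:\W\times\X\times\Y\to\RR$ such that each $w\mapsto L(w,x,y)$ is convex and bounded below, and a \emph{link} that assigns a classifier $f_w$ to each $w\in\W$.
\end{definition}

In the usual setting, $\W$ is a convex class of score functions, $L$ sees $w$ and $x$ only through the score $w(x)$, and $f_w(x)=\argmax_y w(x)_y$.
Definition~\ref{def:surrogate} also covers arbitrary feature maps, output codes, convex penalties and decoding rules.
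It requires no continuity and no upper bound on $L$.
We write
\[
\Rs(w,P)\doteq\E_P\,L(w,X,Y),\qquad V(P)\doteq\inf_{w\in\W}\Rs(w,P).
\]
The \emph{excess surrogate risk} of $w$ is $\Rs(w,P)-V(P)$, and $w$ is \emph{$\tau$-optimal} for $P$ if this is at most $\tau$.

\paragraph{Bound conversion.}
We say that \emph{$n$ examples suffice for accuracy $\tau$} if some algorithm, possibly randomized, has the following property.
For every $P$, given $n\ge1$ independent examples from $P$, it returns an element of $\W$ that is $\tau$-optimal for $P$ with probability at least $3/4$.

\begin{assumption}[Surrogate risk bound]
\label{ass:bound}
For every $\tau>0$, some finite number of examples suffices for accuracy $\tau$.
\end{assumption}

This is Assumption~1 of \citet{pires2016} at one confidence level, with a distribution-free bound that tends to zero, however slowly.

\begin{definition}
\label{def:calibration}
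A function $\delta:(0,1]\to(0,\infty)$ is a \emph{$\G$-calibration function} for a convex surrogate if, for all $P$, $w$ and $\eps$,
\[
\Rs(w,P)-V(P)<\delta(\eps)\quad\Longrightarrow\quad R(f_w,P)-\inf_{g\in\G}R(g,P)<\eps .
\]
The class $\G$ \emph{admits bound conversion} if some convex surrogate satisfies Assumption~\ref{ass:bound} and has a $\G$-calibration function.
\end{definition}

Thus $\G$ admits bound conversion when a surrogate risk bound followed by a calibration function can prove that $\G$ is agnostically learnable.
Because the link is unrestricted, this property passes from a class to its subclasses.

\section{Calibration in the parametric setting}
\label{sec:known}

\subsection{Positive results}

When the loss is given by a finite matrix, calibrated convex surrogates always exist \citep{ramaswamy2016}.
They can be paired with explicit sample bounds \citep{osokin2017}, and they can be smooth with a linear calibration function \citep{cao2025}.
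The constants in these results depend on the matrix, so they do not extend to infinite classes.

For restricted classes of score functions, \citet{long2013} study consistency on realizable distributions.
The $\mathcal H$-consistency bounds of \citet{awasthi2022} hold for all distributions (see \citealp{mohri2026}, for recent ones).
They include \emph{minimizability gaps}, which refine the approximation error and need not vanish.
\citet{duchi2018} obtain consistency for classes defined by a choice of quantizer, which is in general a non-convex choice.
\citet{kitagawa2021} show that hinge risk minimizers are optimal within certain convex classes, such as monotone classifiers.

\subsection{Negative results}

\citet{long2010} and \citet{bendavid2012} show that convex margin losses can select very poor linear classifiers.
\citet{daniely2014} allow kernels and feature maps, and bound from below the approximation ratio for large-margin halfspaces.
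In all three works the loss and the prediction at $x$ depend on a single score.

The closest model to ours is that of \citet{chornomaz2024}, who study reductions to arbitrary stochastic convex problems with arbitrary output maps.
Their $(\alpha,\beta)$-reductions correspond to fixing one value of a calibration function.
They bound the \emph{dimension} of such reductions from below in the realizable case, where linear classifiers do have a convex reduction.
We treat all distributions, and we exclude every dimension at once.

\subsection{The role of each requirement}
\label{sec:role}

For linear classifiers, dropping any one of three requirements makes the problem easy.
Without Assumption~\ref{ass:bound}, we can take all score functions and use a non-parametric calibration function.
Without convexity, we can take $\W=\G$ and the $0$-$1$ loss itself.
If the link may return arbitrary randomized classifiers, we can take the mixtures of members of $\G$ with the expected $0$-$1$ loss, which is linear in the mixture and merely restates the original problem.
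So the proof has to combine a statistical argument with convexity and with the discreteness of predictions.

\section{Ruling out calibration functions for convex surrogates}
\label{sec:main}

Fix a label $\star\in\Y$.
A finite ordered set $A\subset\X$ is an \emph{interval set} if for every interval $I$ of $A$, including the empty one, some $g\in\G$ satisfies $\{x\in A:g(x)=\star\}=I$.
Subsets of interval sets are interval sets.

\begin{condition}
\label{cond:intervals}
For some label $\star$, there are interval sets of every finite size.
\end{condition}

\begin{theorem}
\label{thm:main}
If $\G$ satisfies Condition~\ref{cond:intervals}, then no convex surrogate that satisfies Assumption~\ref{ass:bound} has a $\G$-calibration function.
This remains true if both properties are required only for finitely supported distributions.
\end{theorem}

For the rest of this section, fix a convex surrogate with a $\G$-calibration function $\delta$.
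All measures are nonnegative and finitely supported, $|\mu|$ is the mass of $\mu$, and $e_z$ is the unit mass at $z$.
We extend $\Rs(w,\cdot)$ and $V$ to measures by homogeneity.
Subtracting a constant from each $L(\cdot,x,y)$ changes no excess risk, so we assume that $\inf_wL(w,x,y)=0$ for all $(x,y)$.
Let
\[
\gamma\doteq\frac1{2K-1},\qquad \delta_0\doteq\min\{\delta(\gamma),1\},\qquad \alpha\doteq\frac{\delta_0}{32}.
\]
Let $\pi$ be the label distribution with $\pi_\star=\gamma$ and $\pi_y=2\gamma$ for $y\ne\star$.
Under $\pi$, predicting $\star$ is suboptimal by $\gamma$, and all other predictions are optimal.
Put $\ell_w(x)\doteq\sum_y\pi_yL(w,x,y)$, so that
\begin{equation}
\label{eq:dominate}
0\le\gamma L(w,x,y)\le\ell_w(x).
\end{equation}
The \emph{level} of a nonempty finite set $B\subset\X$ is
\begin{equation}
\label{eq:level}
\lev(B)\doteq\inf_{w}\max_{x\in B}\ell_w(x)=\max_{q}V(q\otimes\pi),
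\end{equation}
where $q$ ranges over distributions on $B$.
The equality is the minimax theorem (Fact~\ref{fact:minimax}).
We will work on sets whose level hardly drops when we pass to much smaller subsets.

\begin{definition}
Let $v\ge0$ and let $b,m\ge1$ be integers.
An interval set $A$ is \emph{$(v,b,m)$-flat} if $|A|=4bm$, $\lev(A)<v+\alpha$, and $\lev(B)\ge v-\alpha$ for every $B\subset A$ with $|B|=b$.
\end{definition}

Theorem~\ref{thm:main} follows from two lemmas that pull in opposite directions.

\begin{lemma}
\label{lem:exist}
Under Assumption~\ref{ass:bound} and Condition~\ref{cond:intervals}, there are $v$ and $b$ such that $(v,b,m)$-flat sets exist for every $m$.
\end{lemma}

\begin{lemma}
\label{lem:key}
Let $A$ be $(v,b,m)$-flat, and let $U\ge\max\{1,(v+\alpha)/\gamma\}$.
If $n$ examples suffice for accuracy $\tau\doteq\delta_0^2/(2000U)$, then $m\le144Un^2/\delta_0$.
\end{lemma}

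\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that Assumption~\ref{ass:bound} holds, and take $v$ and $b$ from Lemma~\ref{lem:exist}.
The numbers $U$, $\tau$ and $n$ in Lemma~\ref{lem:key} can be chosen independently of $m$, so a large $m$ gives a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
Let $v_j$ be the infimum of the levels of interval sets of size $j$.
Passing to subsets shows that $v_j$ is non-decreasing.
Lemma~\ref{lem:bounded}, applied to an interval set of size $2j$, shows that $v_j$ is bounded.
Let $v\doteq\lim_jv_j$, and choose $b$ with $v_b\ge v-\alpha$.
Since $v_{4bm}\le v$, some interval set of size $4bm$ has level below $v+\alpha$, and this set is flat.
\end{proof}

It remains to prove Lemma~\ref{lem:key}, whose hypotheses we assume from now on.
The idea is to reward the label $\star$ slightly on some blocks of $A$.
To compete with $\G$, the link must then predict $\star$ at many points.
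Calibration allows this only if $\ell_w$ is well above $v$ at most of those points.
A non-convex method would pay this price on one block, but convexity forces it onto a constant fraction of all the rewarded points.
A learner cannot afford that, because it cannot tell the rewarded blocks from the others.

\begin{lemma}
\label{lem:count}
For every $w\in\W$:
\emph{(i)} fewer than $b$ points of $A$ satisfy $\ell_w(x)<v-\alpha$;
\emph{(ii)} fewer than $b$ points of $A$ satisfy both $f_w(x)=\star$ and $\ell_w(x)\le v+\frac34\delta_0$.
\end{lemma}

\begin{proof}
A set of $b$ points as in (i) would have level below $v-\alpha$.
Suppose that $B$ consists of $b$ points as in (ii).
By \eqref{eq:level}, some distribution $q$ on $B$ has $V(q\otimes\pi)\ge v-\alpha$.
Under $q\otimes\pi$, the excess surrogate risk of $w$ is at most $\frac34\delta_0+\alpha<\delta(\gamma)$.
However, $f_w$ has risk $1-\gamma$, and the member of $\G$ for the empty interval has risk $1-2\gamma$.
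This contradicts Definition~\ref{def:calibration}.
\end{proof}

Split $A$ into $2m$ consecutive \emph{blocks} of $2b$ points, and group the blocks into $m$ pairs.
A vector $\sigma\in\{0,1\}^m$ selects one block from each pair.
Let $C_\sigma$ be the union of the selected blocks, and let $D_\sigma\doteq A\setminus C_\sigma$.
Both sets have $N\doteq2bm$ points.
With $\eta\doteq\delta_0/(16U)$, and for $\rho:C_\sigma\to[0,1]$, define
\begin{gather*}
\mu_\sigma\doteq\frac1N\sum_{x\in D_\sigma}e_x\otimes\pi+\frac{\gamma\eta}N\sum_{x\in C_\sigma}e_{(x,\star)},\\
\nu_\rho\doteq\frac\eta N\sum_{x\in C_\sigma}\rho(x)\,e_x\otimes\pi,\qquad
\bar\rho\doteq\frac1N\sum_{x\in C_\sigma}\rho(x).
\end{gather*}
The next two lemmas bound, from below and from above, the increase in $V$ caused by adding $\nu_\rho$ to $\mu_\sigma$.

\begin{lemma}
\label{lem:lower}
For every $\sigma$ there is a $\rho$ with $\bar\rho\ge\frac12$ and
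\[
V(\mu_\sigma+\nu_\rho)\ge V(\mu_\sigma)+\eta\bar\rho\left(v+\tfrac12\delta_0\right).
\]
\end{lemma}

\begin{proof}
Let $\theta\doteq v+\frac12\delta_0$ and
\[
\Phi(w,\rho)\doteq\Rs(w,\mu_\sigma+\nu_\rho)-\eta\bar\rho\,\theta
=\Rs(w,\mu_\sigma)+\frac\eta N\sum_{x\in C_\sigma}\rho(x)\bigl(\ell_w(x)-\theta\bigr).
\]
By Fact~\ref{fact:minimax}, there are $\rho$ and a sequence $(w_k)$ such that $\max_{\rho'}\Phi(w_k,\rho')$ tends to $\inf_w\Phi(w,\rho)$.
This limit is at least $\inf_w\Phi(w,0)=V(\mu_\sigma)$, which is the stated inequality.

We now bound $\bar\rho$.
In the chain
\[
\inf_w\Phi(w,\rho)\le\Phi(w_k,\rho)\le\max_{\rho'}\Phi(w_k,\rho'),
\]
both gaps tend to zero.
The first gap is the excess surrogate risk of $w_k$ under $\mu_\sigma+\nu_\rho$.
The second is at least $\frac\eta N\sum_{x\in C_\sigma}(1-\rho(x))(\ell_{w_k}(x)-\theta)_+$.
So, for large $k$, every $x\in C_\sigma$ with $\rho(x)<1$ has $\ell_{w_k}(x)\le\theta+\frac14\delta_0$.
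By Lemma~\ref{lem:count}(ii), $f_{w_k}$ predicts $\star$ at fewer than $b$ of these points.

Under $\mu_\sigma+\nu_\rho$, all labels other than $\star$ have the same mass at any given point.
The mass of $\star$ exceeds this common mass by $\frac{\gamma\eta}N(1-\rho(x))$ at $x\in C_\sigma$, and falls short of it on $D_\sigma$.
Compare each classifier with one that never predicts $\star$.
For large $k$, $f_{w_k}$ reduces the misclassified mass by at most $\frac{\gamma\eta}Nb$.
For a selected block $I$, the member of $\G$ for the interval $I$ reduces it by $\frac{\gamma\eta}N\sum_{x\in I}(1-\rho(x))$.

Apply Definition~\ref{def:calibration} to the normalization of $\mu_\sigma+\nu_\rho$.
For every $\eps>0$, the $\G$-excess risk of $f_{w_k}$ is eventually below $\eps$.
Therefore $\sum_{x\in I}(1-\rho(x))\le b=|I|/2$ for every selected block $I$, and $\bar\rho\ge\frac12$.
\end{proof}

\begin{lemma}
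\label{lem:upper}
There is a $\sigma$ such that, for every $\rho$,
\[
V(\mu_\sigma+\nu_\rho)\le V(\mu_\sigma)+\eta\bar\rho\,v+\eta\left(2\alpha+\eta U+\frac{7\tau}\eta+\frac{9Un^2}m\right).
\]
\end{lemma}

\begin{proof}
Draw $\sigma$ uniformly, and run the learning algorithm on $n$ examples from the normalization of $\mu_\sigma$.
Call its output $w$, and call a pair of blocks \emph{seen} if it contains an example.
Obtain $\sigma'$ from $\sigma$ by flipping the coordinates of all unseen pairs.
The mass $|\mu_\sigma|=1+\gamma\eta\le2$ does not depend on $\sigma$, so the probability of a sample depends only on the coordinates of its seen pairs.
Hence $(w,\sigma)$ and $(w,\sigma')$ have the same distribution.
With probability at least $\frac12$, therefore,
\begin{equation}
\label{eq:both}
\Rs(w,\mu_\sigma)\le V(\mu_\sigma)+2\tau\qquad\text{and}\qquad\Rs(w,\mu_{\sigma'})\le V(\mu_{\sigma'})+2\tau .
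\end{equation}
Fix an outcome for which this holds.

By flatness, some $w_A\in\W$ has $\ell_{w_A}\le v+\alpha$ on $A$.
With \eqref{eq:dominate}, this gives $V(\mu_{\sigma'})\le(1+\eta)(v+\alpha)$, and $V(P)\le U$ for every distribution $P$ on $A\times\Y$.
It follows that
\begin{align}
\frac1N\sum_{x\in D_{\sigma'}}(\ell_w(x)-v)_+
&=\frac1N\sum_{x\in D_{\sigma'}}(\ell_w(x)-v)+\frac1N\sum_{x\in D_{\sigma'}}(v-\ell_w(x))_+\notag\\
&\le(\alpha+\eta U+2\tau)+\left(\alpha+\frac Um\right)\doteq\xi.\label{eq:xi}
\end{align}
For the first sum we used \eqref{eq:both} and $L\ge0$.
For the second we used Lemma~\ref{lem:count}(i): fewer than $b$ terms exceed $\alpha$, and each term is at most $v\le U$.

Given $\rho$, let $\rho'$ be its restriction to the unseen pairs, extended by zero.
The support of $\rho'$ lies in $D_{\sigma'}$, so \eqref{eq:both} and \eqref{eq:xi} give
\[
V(\mu_\sigma+\nu_{\rho'})\le\Rs(w,\mu_\sigma)+\Rs(w,\nu_{\rho'})\le V(\mu_\sigma)+2\tau+\eta(\bar\rho\,v+\xi).
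\]
At most $n$ pairs are seen, so $|\nu_{\rho-\rho'}|\le\eta n/m$.
Also $|\mu_\sigma+\nu_{\rho'}|\le3$ and $\tau\le U$.
By Lemma~\ref{lem:stable}(ii),
\[
V(\mu_\sigma+\nu_\rho)\le V(\mu_\sigma+\nu_{\rho'})+3\tau+\frac{8Un^2\eta}m .
\]
Combining the last two displays, and using $\eta\le1\le n$, proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Take $\sigma$ from Lemma~\ref{lem:upper} and then $\rho$ from Lemma~\ref{lem:lower}.
Comparing the two bounds gives
\[
\frac{\delta_0}4\le2\alpha+\eta U+\frac{7\tau}\eta+\frac{9Un^2}m .
\]
Each of the first three terms on the right is at most $\delta_0/16$, so the last is at least $\delta_0/16$.
\end{proof}

A bounded amount of randomization does not help.
Suppose that $f_w$ may be randomized, but that each prediction probability is either zero or at least a fixed $p_0>0$.
The proof applies unchanged if we replace $\delta(\gamma)$ by $\delta(p_0\gamma)$ and read ``predicts $\star$'' as ``predicts $\star$ with positive probability''.

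\section{Case studies}
\label{sec:cases}

We now verify Condition~\ref{cond:intervals} for specific classes, and construct surrogates in the cases that it leaves open.

\subsection{Linear classifiers}
\label{sec:linear}

Let $\X\subset\RR^d$ be a Borel set.
Let $\G_{\mathrm{lin}}$ consist of the classifiers $x\mapsto\argmax_y(a_y^\top x+c_y)$, with ties broken by a fixed order on the labels.

\begin{lemma}
\label{lem:linearIntervals}
$\G_{\mathrm{lin}}$ satisfies Condition~\ref{cond:intervals} if $K\ge3$ and $\X$ is infinite, or if $K=2$ and $\X$ is not covered by finitely many lines.
\end{lemma}

\begin{proof}
Let $K\ge3$.
Order any finite subset of $\X$ by a linear function $t$ that is injective on it.
Give $\star$ the score $0$, give two other labels the scores $l-t(x)$ and $t(x)-r$, and give the rest the score $-1$.
If $l$ and $r$ avoid the values of $t$, then $\star$ is predicted exactly where $l<t(x)<r$.

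Let $K=2$.
We can greedily choose arbitrarily many points of $\X$ with no three collinear, and a generic projection to the plane preserves this.
For every $j$, any sufficiently large planar set with no three collinear points contains the vertices of a convex $j$-gon \citep{erdos1935}.
Order these vertices along the polygon.
Every interval is then strictly separated from the other vertices by a line.
\end{proof}

The remaining case rests on half-lines.
Let $\X=\RR$ and $\Y=\{0,1\}$, and let $\G_0$ consist of the classifiers $\ind{x\ge\theta}$ and $\ind{x<\theta}$, $\theta\in\RR$.
The infimum of the risk is the same over $\G_0$ and over $\G_{\mathrm{lin}}$.
One could optimize a mixture of thresholds and output its median, but the risk might have a narrow peak there.
We add total-variation-penalized fits \citep[as in][]{mammen1997}, which would profit from any such peak.

Let $\mathcal F$ be the set of right-continuous step functions $F:\RR\to[0,1]$ with finitely many jumps, and let $J(F)$ be the sum of the absolute jumps.
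The risk extends to the affine function $R(F,P)\doteq\E_P|F(X)-Y|$.
Let $\W$ consist of the sequences $w=(q,F_1,F_2,\dots)$, where $q$ is a finitely supported distribution on $\G_0$, each $F_k\in\mathcal F$, and all but finitely many $F_k$ are zero.
Define the convex loss
\begin{equation}
\label{eq:halfline}
L(w,x,y)\doteq\sum_gq(g)\,\ind{g(x)\ne y}+\sum_{k\ge1}4^{-k}\left(|F_k(x)-y|+2^{-k}J(F_k)\right).
\end{equation}

\begin{lemma}
\label{lem:halfline}
The loss \eqref{eq:halfline} has the following properties.
\emph{(i)} There is a link such that, if $w$ has excess surrogate risk $e$, then $f_w$ has $\G_0$-excess risk at most $66\cdot8^ke+2^{1-k}$ for every $k\ge1$.
\emph{(ii)} Some algorithm has expected excess surrogate risk at most $C/\sqrt{n+1}$ for all $P$ and $n\ge0$, where $C$ is universal.
\end{lemma}

\begin{proof}
(i) Since $V(P)\le\frac43$, we have $e>1$ whenever $\sum_k8^{-k}J(F_k)>3$, and then any link will do.
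Assume that the sum is at most $3$.

Condition $q$ on an orientation of half-lines that has probability at least $\frac12$.
Let $Q$ be the distribution function of the resulting threshold.
For $s\in(0,1)$, let $g_s$ be the classifier of that orientation with threshold $\theta(s)\doteq\min\{t:Q(t)\ge s\}$.
For each jump of $F_k$, at a point $t$, place a mass equal to its absolute size at $Q(t)$.
Call the resulting measure $\kappa_k$, and let $r_k\doteq8^{-k}/32$.
By Markov's inequality, the set of $s$ with $\kappa_k([s-r_k,s+r_k])>\frac12$ has length at most $4r_kJ(F_k)$.
These lengths sum to at most $\frac38$, so some $s\in[\frac14,\frac34]$ lies in none of the sets.
Define $f_w\doteq g_s$.

Fix $P$ and $k$, and let $c(u)\ge0$ be the $\G_0$-excess risk of $g_u$.
Changing $q$ can lower the surrogate risk by at most $e$, so $\int_0^1c(u)\,du\le2e$.
Hence there are $s_1\in[s-r_k,s]$ and $s_2\in[s,s+r_k]$ with $c(s_i)\le2e/r_k$.
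If $\theta(s_1)<t<\theta(s_2)$, then $s_1\le Q(t)<s_2$.
By the choice of $s$, $F_k$ therefore varies by at most $\frac12$ on $I\doteq[\theta(s_1),\theta(s_2))$.
So either $F_k\le\frac34$ on $I$ or $F_k\ge\frac14$ on $I$.

The functions $g_{s_1}-g_s$ and $g_{s_2}-g_s$ vanish outside $I$.
One takes values in $\{0,1\}$ and the other in $\{0,-1\}$.
Thus $F_k+\frac14(g_{s_i}-g_s)\in\mathcal F$ for some $i$.
Substituting this function for $F_k$ increases $J$ by at most $\frac12$, so
\[
e\ge4^{-k}\left(\frac{c(s)-c(s_i)}4-\frac{2^{-k}}2\right).
\]
Rearranging gives $c(s)\le64\cdot8^ke+4^{k+1}e+2^{1-k}$, which proves (i).

(ii) For $n=0$, take any $q$ and all $F_k=0$.
Otherwise let $P_n$ be the empirical distribution, and let $q$ be the unit mass at an empirical risk minimizer in $\G_0$.
For $k\le n$, let $F_k$ minimize $R(F,P_n)+2^{-k}J(F)$; it is enough to search over functions that jump only at sample points.
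For $k>n$, let $F_k=0$.

Let $D$ be the supremum of $|R(g,P_n)-R(g,P)|$ over $\G_0$ and the two constant classifiers.
Writing $F$ as a constant plus its jumps gives $|R(F,P_n)-R(F,P)|\le(1+2J(F))D$.
Under both $P_n$ and $P$, a function with $J(F)>2^k$ has a larger $k$th objective than $F=0$.
So $F_k$ is suboptimal by at most $6\cdot2^kD$ for $k\le n$, and by at most $1$ for $k>n$.
The choice of $q$ is suboptimal by at most $2D$.
The excess surrogate risk is thus at most $8D+4^{-n}$, and Fact~\ref{fact:littlestone}(iv) completes the proof.
\end{proof}

\begin{theorem}
\label{thm:linear}
$\G_{\mathrm{lin}}$ admits bound conversion if and only if $\X$ is finite, or $K=2$ and $\X$ is covered by finitely many lines.
In particular, for $\X=\RR^d$ with $d\ge1$, it does so only when $d=1$ and $K=2$.
\end{theorem}

\begin{proof}
Necessity follows from Lemma~\ref{lem:linearIntervals} and Theorem~\ref{thm:main}.
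Finite $\X$ is covered by Proposition~\ref{prop:online} below.

Let $K=2$, and partition $\X$ into finitely many Borel pieces, each contained in a line.
Use a separate copy of the loss, link and algorithm of Lemma~\ref{lem:halfline} on each piece.
The excess surrogate risk $e$ is the average of the conditional ones.
On each piece, a linear classifier is a half-line or a constant.
Averaging part (i) therefore bounds the $\G_{\mathrm{lin}}$-excess risk by $66\cdot8^ke+2^{1-k}$.
Choosing $2^{-k}\in(\eps/8,\eps/4]$ shows that $\delta(\eps)=10^{-5}\eps^4$ is a calibration function.

A piece of probability $p>0$ receives a binomial number $n'$ of examples, with $\E[1/(n'+1)]\le1/((n+1)p)$.
By part (ii), it contributes at most $Cp\,\E[(n'+1)^{-1/2}]\le C/\sqrt{n+1}$ to $\E e$.
Assumption~\ref{ass:bound} follows by Markov's inequality.
\end{proof}

\subsection{Combinations of binary classifiers}
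\label{sec:combined}

Output codes, voting schemes and decision trees all combine several binary classifiers.
Given a nonempty class $\mathcal B$ of functions $\X\to\{0,1\}$, let $\G_k(\mathcal B)$ consist of the classifiers $x\mapsto T(h_1(x),\dots,h_k(x))$ with $h_i\in\mathcal B$ and $T:\{0,1\}^k\to\Y$.
In this subsection $\X$ is countable.

A class of binary functions is learnable online exactly when its \emph{Littlestone dimension} is finite \citep{littlestone1988}.
The properties of this dimension that we need are listed in Fact~\ref{fact:littlestone}.
The \emph{loss class} of $\G$ consists of the functions $(x,y)\mapsto\ind{g(x)\ne y}$, $g\in\G$.
For a finite signed measure $\mu$, put $\|\mu\|\doteq\sup_{g\in\G}|\mu\{(x,y):g(x)\ne y\}|$.

\begin{lemma}
\label{lem:concave}
Suppose that the loss class of $\G$ has finite Littlestone dimension.
Then there are a concave function $H\ge0$ on distributions, $1$-Lipschitz for $\|\cdot\|$, and a positive function $\beta$ such that
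\[
\|P-Q\|\ge\eps\quad\Longrightarrow\quad H\!\left(\frac{P+Q}2\right)\ge\frac{H(P)+H(Q)}2+\beta(\eps).
\]
\end{lemma}

The proof is in Appendix~\ref{app:proofs}.
It adapts the martingale construction of uniformly convex functions due to \citet{pisier1975}, which \citet{srebro2011} used in online learning.

\begin{proposition}
\label{prop:online}
If the loss class of $\G$ has finite Littlestone dimension, then $\G$ admits bound conversion, with a link that takes values in $\G$.
\end{proposition}

\begin{proof}
Take $H$ and $\beta$ from Lemma~\ref{lem:concave}.
Let $\W$ consist of the pairs $(u,t)$, where $t>0$ and $u$ is a bounded function on $\X\times\Y$ with $\E_Pu\ge H(P)$ and $|\E_Pu-\E_Qu|\le\|P-Q\|$ for all $P,Q$.
This set is convex.
Define $L((u,t),x,y)\doteq u(x,y)+t$, which is linear and nonnegative.

The function $\mu\mapsto\sup_Q[H(Q)-\|\mu-Q\|]$ is a concave, $1$-Lipschitz extension of $H$ to signed measures.
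By the Hahn--Banach theorem, at any distribution $P$ it has a supergradient $\Lambda$ with $|\Lambda(\mu)|\le\|\mu\|$.
Put $u_P(z)\doteq H(P)+\Lambda(e_z-P)$.
Since $\X\times\Y$ is countable and $\Lambda$ is continuous in total variation, $\E_Qu_P=H(P)+\Lambda(Q-P)$ for all $Q$.
So $(u_P,t)\in\W$ and $\E_Pu_P=H(P)$, which shows that $V=H$.

Given the empirical distribution $P_n$, return $(u_{P_n},1/n)$.
Its excess surrogate risk is at most $2\|P_n-P\|+1/n$, so Assumption~\ref{ass:bound} holds by Fact~\ref{fact:littlestone}(iv).

For $w=(u,t)$, write $e(w,P)\ge t$ for the excess surrogate risk.
Choose $P_w$ with $e(w,P_w)\le2\inf_Pe(w,P)$, and let $f_w\in\G$ have $\G$-excess risk at most $t$ under $P_w$.
Suppose that $e(w,P)<\min\{\eps/3,\beta(\eps/3)/2\}$.
Since $H\le\Rs(w,\cdot)$,
\[
H\!\left(\frac{P+P_w}2\right)-\frac{H(P)+H(P_w)}2\le\frac{e(w,P)+e(w,P_w)}2<\beta(\eps/3).
\]
Hence $\|P-P_w\|<\eps/3$, and the $\G$-excess risk of $f_w$ under $P$ is below $2\eps/3+t<\eps$.
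\end{proof}

\begin{theorem}
\label{thm:combined}
Let $k\ge2$.
The class $\G_k(\mathcal B)$ admits bound conversion if and only if $\mathcal B$ has finite Littlestone dimension.
\end{theorem}

\begin{proof}
If the dimension is infinite, Fact~\ref{fact:littlestone}(i) gives arbitrarily long sequences with $h_j(x_i)=\ind{i\ge j}$.
The functions $h_j$ and $h_j(1-h_{j'})$ cut out all intervals of such a sequence, so Theorem~\ref{thm:main} applies.

Now let the dimension be finite, and suppose that the loss class had arbitrarily long threshold patterns.
By the pigeonhole principle, it would have arbitrarily long ones with a fixed label $y$ and a fixed rule $T$.
This contradicts Fact~\ref{fact:littlestone}(ii) for the Boolean function $\ind{T(\cdot)\ne y}$.
So Proposition~\ref{prop:online} applies.
\end{proof}

\subsection{Inputs of finite precision}
\label{sec:finite}

On a finite input set, bound conversion is always possible.
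The obstruction then appears in the constants, which we can compare once the scale of the loss is fixed.

\begin{theorem}
\label{thm:finite}
Consider a convex surrogate with values in $[0,1]$ and a $\G$-calibration function $\delta$, and let $\delta_0\doteq\min\{\delta(\frac1{2K-1}),1\}$.
Suppose that $n$ examples suffice for accuracy $\delta_0^2/(8000K)$.
Then every interval set $A$ satisfies
\[
\ln|A|\le\frac{33}{\delta_0}\,\ln\frac{2308\,Kn^2}{\delta_0}.
\]
\end{theorem}

\begin{proof}
Let $m\doteq\lfloor576Kn^2/\delta_0\rfloor+1$ and $r\doteq\lceil32/\delta_0\rceil$.
It suffices to show that $|A|<(4m)^r$.
Otherwise, the numbers $v_j$ from the proof of Lemma~\ref{lem:exist} are defined for $j\le(4m)^r$, and they are non-decreasing and lie in $[0,1]$.
So some $b=(4m)^i$ with $i<r$ has $v_{4bm}-v_b\le1/r\le\alpha$.
Then a $(v_{4bm},b,m)$-flat set exists, which contradicts Lemma~\ref{lem:key} with $U=4K$.
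\end{proof}

For example, take three labels and linear classifiers of a single $B$-bit number.
All $2^B$ inputs form an interval set.
If $\delta_0$ is to stay bounded away from zero as $B$ grows, then reaching a small constant surrogate accuracy takes $2^{\Omega(B)}$ examples.
The sample complexity of minimizing the $0$-$1$ loss does not grow with $B$.

\section{Conclusion}
\label{sec:conclusion}

We showed that a surrogate risk bound and a calibration function cannot be combined into a distribution-free guarantee against linear classifiers, except in essentially one-dimensional binary problems and on finite input sets.
This holds for every convex surrogate and every deterministic link.
A residual term, such as the approximation error or a minimizability gap, is therefore unavoidable in conversions for learnable convex surrogates.
For combinations of binary classifiers, the method works exactly when the base class is learnable online, which is much stronger than being learnable from independent examples.

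The theorem concerns one surrogate that is calibrated at all accuracies, uniformly over distributions.
It does not exclude choosing a new surrogate for each target accuracy, fitting the link to the data, or restricting the distribution.
Nor does it exclude guarantees with a constant factor in front of the optimal risk, or the unrestricted randomization of Section~\ref{sec:role}.

We have not characterized all the classes that admit bound conversion.
Finite Littlestone dimension is sufficient, but half-lines show that it is not necessary.
Finite VC dimension is not sufficient.
A combinatorial parameter that lies between the two and gives the exact answer remains to be found.

\appendix

\section{Proofs}
\label{app:proofs}

We first state the published results that we rely on.

\begin{fact}[\citealp{fan1953}]
\label{fact:minimax}
Let $\W$ be convex, and let $S$ be a nonempty compact convex subset of a Euclidean space.
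If $\Phi:\W\times S\to\RR$ is convex in its first argument and affine in its second, then $\inf_w\max_s\Phi(w,s)=\max_s\inf_w\Phi(w,s)$.
\end{fact}

\begin{fact}
\label{fact:littlestone}
Let $\mathcal C$ be a class of $\{0,1\}$-valued functions.
\begin{enumerate}
\item[(i)] $\mathcal C$ has infinite Littlestone dimension iff it has \emph{threshold patterns} of every length $m$, that is, points $z_1,\dots,z_m$ and functions $\phi_1,\dots,\phi_m\in\mathcal C$ with $\phi_j(z_i)=\ind{i\ge j}$ (Shelah and Hodges; see \citealp{alon2019}).
Hence finiteness passes to the dual class, which consists of the maps $\phi\mapsto\phi(z)$.
\end{enumerate}
If $\mathcal C$ has finite Littlestone dimension, then the following also hold.
\begin{enumerate}
\item[(ii)] For every $T:\{0,1\}^k\to\{0,1\}$, the class $\{T(\phi_1,\dots,\phi_k):\phi_i\in\mathcal C\}$ has finite Littlestone dimension \citep{alon2020}.
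\item[(iii)] For independent uniform signs $\zeta_t$, we have $\E\sup_{\phi\in\mathcal C}\sum_{t\le k}\zeta_t\phi(z_t)=o(k)$, uniformly over all choices of each $z_t$ as a function of $\zeta_1,\dots,\zeta_{t-1}$ \citep{rakhlin2015}.
\item[(iv)] $\mathcal C$ has finite VC dimension.
Every class of finite VC dimension satisfies $\E\sup_\phi|\E_{P_n}\phi-\E_P\phi|=O(n^{-1/2})$, uniformly in $P$ \citep{devroye2001}.
\end{enumerate}
\end{fact}

The next two lemmas use the conventions of Section~\ref{sec:main}.
They show that a surrogate risk bound supplies all the boundedness that the main proof needs.

\begin{lemma}
\label{lem:stable}
Suppose that $n$ examples suffice for accuracy $\tau$.
\begin{enumerate}
\item[(i)] Let $P$ and $Q$ be within total variation distance $1/(4n)$.
On a sample from $P$, the algorithm's output is $\tau$-optimal for $Q$ with probability at least $\frac12$.
In particular, some $w$ is $\tau$-optimal for both.
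\item[(ii)] Let $\mu\ne0$ and $\nu$ be measures on a finite set on which every distribution $P$ has $V(P)\le U$.
Then $V(\mu+\nu)\le V(\mu)+\tau|\mu|+4n(U+\tau)|\nu|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The laws of the two samples are within total variation distance $\frac14$, which gives the first claim of (i).
The second follows from $\frac34+\frac12>1$.

For (ii), assume that $\nu\ne0$.
Apply (i) to $P\doteq\mu/|\mu|$ and $Q\doteq(1-\frac1{4n})P+\frac1{4n}\nu/|\nu|$.
The resulting $w$ has $\Rs(w,\mu)\le V(\mu)+\tau|\mu|$.
Since $L\ge0$, it also has $\Rs(w,\nu)\le4n|\nu|\Rs(w,Q)\le4n|\nu|(U+\tau)$.
\end{proof}

\begin{lemma}
\label{lem:bounded}
Under Assumption~\ref{ass:bound}, there is an $M<\infty$ such that, for every finite $B\subset\X$, some $w$ has $\ell_w\le M$ on at least half of $B$.
\end{lemma}

\begin{proof}
Let $n$ examples suffice for accuracy $1$, and put $r\doteq8n$.
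For distributions $P$ and $Q$, the function
\[
\psi(t)\doteq V((1-t)P+tQ)-(1-t)V(P)-tV(Q)
\]
is concave on $[0,1]$ and vanishes at both ends.
By Lemma~\ref{lem:stable}(i), the mixtures at $t=\frac{i-1}r$ and $t=\frac{i+1}r$ share a $1$-optimal element.
Evaluating it at $t=\frac ir$ gives $2\psi(\frac ir)-\psi(\frac{i-1}r)-\psi(\frac{i+1}r)\le2$.
So the sequence $\psi(\frac ir)-i(r-i)$ is convex with zero endpoints, and $\psi(\frac12)\le r^2/4$.
Concavity then gives $\psi\le2\psi(\frac12)\le r^2/2$.
As $V$ vanishes at unit masses, induction shows that $V(P)\le jr^2/2$ whenever $P$ has at most $j+1$ atoms.

Fix an example $z$, and let $P_x\doteq(1-\frac1r)e_z+\frac1r\,e_x\otimes\pi$, so that $V(P_x)\le Kr^2/2$.
Any $w$ that is $1$-optimal for $P_x$ has $\ell_w(x)\le M\doteq r(Kr^2/2+1)$.
Run the algorithm on a sample from $e_z$.
By Lemma~\ref{lem:stable}(i), for each $x$ its output is $1$-optimal for $P_x$ with probability at least $\frac12$.
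Averaging over $x\in B$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:concave}]
Fix $\eps\in(0,1]$.
Consider finite binary trees of distributions in which each internal node is the average of its two children.
Call a node \emph{large} if its children are at distance at least $\eps$ in $\|\cdot\|$.
Walk from the root to a leaf using fair coins, and let $S$ count the large nodes visited.
Let $N_\eps(P)$ be the supremum of $\E S$ over trees with root $P$.
Joining two trees under a new root shows that
\begin{equation}
\label{eq:tree}
N_\eps\!\left(\frac{P+Q}2\right)\ge\frac{N_\eps(P)+N_\eps(Q)}2+\ind{\|P-Q\|\ge\eps}.
\end{equation}

We claim that $N_\eps$ is bounded.
At each large node, choose $g\in\G$ and name the children $P_+$ and $P_-$ so that $R(g,P_+)-R(g,P_-)\ge\eps/2$.
Drive the walk by signs $\zeta_1,\zeta_2,\dots$ at the large nodes, and by an independent sequence of signs at the other nodes.
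Let $g_t$ be the classifier at the $t$th large node visited, and let $P'$ be the final leaf.
The walk is a martingale, so for every $k$,
\[
\frac\eps4\,\E\min\{S,k\}\le\E\sum_{t\le\min\{S,k\}}\zeta_tR(g_t,P')\le\E\sup_{(x,y)}\sum_{t\le\min\{S,k\}}\zeta_t\ind{g_t(x)\ne y}.
\]
Given the second sequence of signs, both the event $\{S\ge t\}$ and $g_t$ are determined by $\zeta_1,\dots,\zeta_{t-1}$.
We may therefore apply Fact~\ref{fact:littlestone}(iii) to the dual of the loss class.
For $t>S$ we use a dummy point at which all its functions vanish, which does not change its Littlestone dimension.
So the right-hand side is $o(k)$, uniformly over trees.
Choose $k$ for which it is at most $\eps k/8$.
Then $\mathbb P\{S\ge k\}\le\frac12$ in every tree.
Applying this to subtrees gives $\mathbb P\{S\ge jk\}\le2^{-j}$, and hence $0\le N_\eps\le2k$.

Now define
\[
H_\eps(P)\doteq\sup_Q\left[\frac\eps{4k}N_\eps(Q)-\|P-Q\|\right].
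\]
This function is $1$-Lipschitz and takes values in $[0,\eps/2]$.
The supremum may be restricted to $\|P-Q\|\le\eps/2$, because other choices give negative values.
By \eqref{eq:tree} and the convexity of $\|\cdot\|$,
\[
H_\eps\!\left(\frac{P+Q}2\right)\ge\frac{H_\eps(P)+H_\eps(Q)}2+\frac\eps{4k}\ind{\|P-Q\|\ge2\eps}.
\]
Being continuous and midpoint concave, $H_\eps$ is concave.
The function $H\doteq\sum_{i\ge1}2^{-i}H_{2^{-i}}$ has the required properties.
\end{proof}

\end{document}
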